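\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wopt}{W^{\mathrm{opt}}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\bmu}{\bar{\mu}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Online Route Selection in Loss Networks\\ without Time-Scale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a distributed online algorithm for route selection and admission in loss networks with Poisson arrivals and exponential holding times of unit mean. Each traffic class observes only its own calls in progress. The step size does not decrease, and updates need not wait for the network to mix. The network and its control parameters jointly have an explicit product-form law, which does not depend on the update frequency. Suppose there are $d$ routes, the total offered load is $\Lambda$, and revenue rates are at most one. For a suitable value of one common constant, the stationary revenue is then within $8\sqrt{d\Lambda}$ of the linear programming bound that limits all policies, in every topology. No policy can in general improve the order of this gap. In single-rate networks with routes of bounded length, class loads of at least one and Poisson update clocks, the time-averaged revenue reaches the same order from any initial state. The time required is polynomial in local quantities and does not otherwise depend on the size of the network. The proof uses no bound on mixing times.
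\end{abstract}

\section{Introduction}

Loss networks model systems in which a call holds several resources at once and is lost if one of them is unavailable \cite{Kelly91}. An operator can seldom choose the demand, but can choose which calls to admit and where to send them. With fixed routing probabilities the stationary distribution has a product form. Finding good probabilities is harder, because performance depends on them through a normalization constant that couples the whole network.

Specifically, let calls of class $k$ arrive at rate $\lambda_k$, choose among a set $P_k$ of routes, and pay $w_k\in[0,1]$ per unit of time. Holding times have unit mean. A call on route $p$ needs $B_{jp}$ units of link $j$, whose capacity is $c_j$. Under any policy, the long-run mean numbers of calls on the routes are feasible for the linear program
\begin{equation}\label{eq:LP}
\Wopt=\max\Bigl\{\sum_k w_k\sum_{p\in P_k}y_p \;:\; y\ge 0,\ By\le c,\ \sum_{p\in P_k}y_p\le\lambda_k\text{ for all }k\Bigr\}.
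\end{equation}
So no policy earns more than $\Wopt$. We ask how closely, and how quickly, classes that know nothing about the network can approach this value.

Sanders, Borst and van Leeuwaarden \cite{SBL} showed that a reversible product-form network can be optimized from measurements taken while it runs. Their gradient algorithm converges for convex objectives. It shrinks its steps and lengthens its observation periods, because measurements made before the network has mixed are biased. They apply it to loss networks with adjustable offered traffic, and name route selection for target blocking levels as a more practical problem that they do not treat. They also ask how mixing times limit the speed of convergence, and what happens when the step size does not vanish.

In the present paper we address these questions together. We give a route selection algorithm for which the bias is absent in steady state: given the current parameters, the network is exactly in equilibrium, however often the parameters change. The algorithm earns $\Wopt-O(\sqrt{d\Lambda})$, where $d$ is the number of routes and $\Lambda=\sum_k\lambda_k$. This is a global guarantee, although the objective that the algorithm descends need not be convex. The loss per unit of offered traffic is $O(\sqrt{d/\Lambda})$, so the guarantee is informative when the mean load per route is large.

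Our main result concerns speed. In single-rate networks with routes of bounded length, this performance is reached in a time that depends only on local quantities, such as link capacities and the number of routes through a link. The topology is otherwise arbitrary. We do not show that the network mixes. We show that it soon satisfies detailed balance approximately, on average over the routes, and that this local property already forces global near-optimality.

Earlier guarantees for measurement-based tuning are of a different kind. The algorithm of \cite{SBL} extends that of Jiang and Walrand \cite{JW}. The polynomial bounds in \cite{JLNSW,Domke} confine the parameters to a region of fast mixing, and the policy-gradient analysis of Comte et al.\ \cite{CJSS} is local. For loss networks, Kelly \cite{Kelly88} proposed hill climbing with shadow prices computed from the Erlang fixed point. A recent gradient method for load sharing \cite{VNE} uses full knowledge of the network. Learning automata \cite{NWM} need no such knowledge, but they seek the least blocked route, which can be inefficient \cite{BKT}. Kamath, Palmon and Plotkin \cite{KPP} obtain near-optimal routing in general topologies without needing a large load per route, but they use the current occupancy of the links. To our knowledge, no global guarantee with a size-independent convergence time was known for classes that see only their own calls.

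Several ingredients come from earlier work. That blocking acts as a price goes back to Kelly \cite{Kelly86}. Our update is a data augmentation step \cite{TW}, and averaging it gives a balanced routing policy in the sense of \cite{BJP}. Reversible dynamics that concentrate near an optimum underlie Markov approximation \cite{CLSK}; see \cite{SZ} for a related randomized packing rule. Our stationary estimate is a lattice analogue of a bound in \cite{KV}. The use of entropy dissipation in place of mixing comes from hydrodynamic limits \cite{GPV} and from the theory of locally stationary distributions \cite{LMRRW}.

Section~\ref{sec:alg} describes the algorithm and states the results, and Section~\ref{sec:ex} gives applications. In Section~\ref{sec:proof} we reduce the main theorem to three estimates and then prove them. The remaining proofs are in the appendix.

\section{Algorithm description}\label{sec:alg}

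The indices $j$, $k$ and $p$ refer to links, classes and routes. For a vector $z$ indexed by routes we write $z(P)=\sum_{p\in P}z_p$ and $|z|=\sum_p z_p$, and $e_p$ is the $p$-th unit vector. The sets $P_k$ are nonempty and partition the routes, so a path available to two classes counts twice. We write $P_j$ for the set of routes that use link $j$, and put $d_k=|P_k|$ and $d_j=|P_j|$.

\subsection{Gradient scheme}

Arrivals form independent Poisson processes and holding times are exponential with unit mean. The matrix $B$ is nonnegative and every route uses at least one link. The numbers of calls in progress form a vector in the finite set
\[
\Omega=\{x\in\{0,1,2,\dots\}^d: Bx\le c\},
\]
and the revenue rate in state $x$ is $W(x)=\sum_k w_k\,x(P_k)$.

The control parameters are the loads offered to the routes. They range over
\[
\mathcal{R}=\{\rho\ge0:\rho(P_k)\le\lambda_k\text{ for all }k\}.
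\]
An arriving call of class $k$ is sent to route $p\in P_k$ with probability $\rho_p/\lambda_k$, and is rejected with the remaining probability. A call that finds its route blocked is lost. For fixed $\rho$ the network is reversible, with stationary distribution
\[
\pi_x(\rho)=\frac{1}{Z(\rho)}\prod_p\frac{\rho_p^{x_p}}{x_p!},\qquad x\in\Omega .
\]
The blocking probability $b_p(\rho)$ of route $p$ satisfies $\partial\ln Z/\partial\rho_p=1-b_p(\rho)$.

Fix a constant $\eps\in(0,1]$, common to all classes. Put $\alpha_k=1/(1+\eps w_k)$ and consider the objective
\begin{equation}\label{eq:u}
u(\rho)=\sum_k\alpha_k\,\rho(P_k)-\ln Z(\rho).
\end{equation}
For $p\in P_k$ we have $\partial u/\partial\rho_p=b_p(\rho)-(1-\alpha_k)$. Descending $u$ therefore moves traffic to routes whose blocking probability is below $1-\alpha_k\approx\eps w_k$, and away from the others. A gradient step of size $\rho_p/\alpha_k$ takes a simple form:
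\begin{equation}\label{eq:step}
\rho_p-\frac{\rho_p}{\alpha_k}\frac{\partial u}{\partial\rho_p}=\frac{1}{\alpha_k}\sum_{x\in\Omega}x_p\,\pi_x(\rho).
\end{equation}
The function $u$ need not be convex, so the convergence theorem of \cite{SBL} does not apply.

\subsection{Online algorithm}

We replace the mean in \eqref{eq:step} by the current number of calls and add a specific amount of noise. Let $X(t)$ be the state and $R(t)$ the parameter vector at time $t$.

\medskip
\noindent\textbf{Update rule.} \emph{When class $k$ updates in state $x$, it redraws $(R_p)_{p\in P_k}$ from the density proportional to}
\begin{equation}\label{eq:update}
\prod_{p\in P_k}\rho_p^{x_p}e^{-\alpha_k\rho_p}\qquad\text{on }\{\rho\ge0:\rho(P_k)\le\lambda_k\}.
\end{equation}

The new loads are thus independent gamma variables with means $(1+\eps w_k)(x_p+1)$, conditioned not to exceed the available traffic. A class needs only $\eps$, its own $\lambda_k$ and $w_k$, and its own call counts. The update epochs are locally finite and independent of the arrivals, holding times and random draws. They need not be synchronized.

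\subsection{Main results}

The first result describes the network and the algorithm together.

\begin{theorem}\label{thm:pf}
For every schedule of update epochs, the law
\begin{equation}\label{eq:mu}
\mu(x,\mathrm{d}\rho)\propto\prod_k\prod_{p\in P_k}\frac{\rho_p^{x_p}e^{-\alpha_k\rho_p}}{x_p!}\,\mathrm{d}\rho
\qquad\text{on }\Omega\times\mathcal{R}
\end{equation}
is invariant for $(X,R)$. Under $\mu$, the parameters have density proportional to $e^{-u(\rho)}$, and the state has conditional law $\pi(\rho)$ given $R=\rho$. If the classes update at bounded intervals, or by independent Poisson clocks, then the law of $(X(t),R(t))$ converges to $\mu$ in total variation from any start.
\end{theorem}

Faster updates thus cost no accuracy in steady state. The sign of $\ln Z$ in \eqref{eq:u} is what makes this possible: the factor $Z$ in $e^{-u}$ cancels the normalization constant of $\pi(\rho)$. In the log-likelihood objective of \cite{SBL}, $\ln Z$ has the opposite sign.

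The next result holds for all requirements $B$, capacities and loads. Put $\eps^*=\min\{1,\sqrt{d/\Lambda}\}$.

\begin{theorem}\label{thm:stat}
We have $\Wopt-\E_\mu W\le 2\eps\Lambda+6d/\eps$. For $\eps=\eps^*$ we have $\Wopt-\E_\mu W\le 8\sqrt{d\Lambda}$.
\end{theorem}

For the speed of convergence we make three further assumptions.
\begin{itemize}
\item[(A1)] The network is single-rate: $B_{jp}\in\{0,1\}$ and the capacities are positive integers. Every route has at most $L$ links.
\item[(A2)] All $\lambda_k\ge1$, and $M\ge2$ is an upper bound on $1/\eps$ and on all $\lambda_k$, $d_k$, $c_j$ and $d_j$.
\item[(A3)] Every class updates at time $0$, and afterwards by its own independent Poisson clock of rate at least $\kappa>0$.
\end{itemize}
From now on $K$ denotes a constant that depends only on $L$. Its value may change from line to line.

\begin{theorem}\label{thm:main}
Under \textnormal{(A1)--(A3)}, for every initial state and every $T>0$,
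\begin{equation}\label{eq:main}
\Wopt-\frac1T\int_0^T\E\,W(X(t))\,\mathrm{d}t\le K\Bigl(\eps\Lambda+\frac d\eps+\frac{d\,M^9(1+1/\kappa)}{T}\Bigr).
\end{equation}
In particular, if $\eps=\eps^*$ and $T\ge M^9(1+1/\kappa)$, the left-hand side is at most $K\sqrt{d\Lambda}$.
\end{theorem}

The condition on $T$ does not involve the total number of links, routes or classes. Nor do we assume that every link is large or that the demand can be carried. The exponent $9$ has not been optimized, and our constant $K$ grows exponentially with $L$.

\section{Example applications}\label{sec:ex}

\subsection{Target blocking levels}

Suppose that the offered loads are given and that class $k$ should lose a fraction $\beta_k<1$ of its calls. Call $\beta$ \emph{achievable} if some nonanticipating policy keeps the long-run loss fraction of every class $k$ at or below $\beta_k$. That policy may be centralized and state dependent.

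Let class $k$ discard each arrival with probability $\beta_k$. On the remaining traffic $\gamma_k=(1-\beta_k)\lambda_k$, run the algorithm with all $w_k=1$ and with the value of $\eps^*$ for the loads $\gamma_k$. Let $\hat\beta_k$ be the stationary fraction of class-$k$ calls that are not carried, for whatever reason.

\begin{corollary}
If $\beta$ is achievable, then $\sum_k\lambda_k|\hat\beta_k-\beta_k|\le8\sqrt{d\Lambda}$. Suppose also that \textnormal{(A1)--(A3)} hold for the loads $\gamma_k$ and that the network starts empty. Then for $T\ge M^9(1+1/\kappa)$ the same bound holds with $K$ in place of $8$, when $(1-\hat\beta_k)\lambda_kT$ is the expected number of class-$k$ calls accepted in $[0,T]$.
\end{corollary}

\begin{proof}
The mean occupancies of a policy that achieves $\beta$ satisfy $By\le c$ and $y(P_k)\ge\gamma_k$. Hence \eqref{eq:LP} has value $\sum_k\gamma_k$ for the loads $\gamma_k$. Class $k$ has calls accepted at rate at most $\gamma_k$, so $\hat\beta_k\ge\beta_k$. By Little's law the sum in question is $\Wopt-\E_\mu W$, and Theorem~\ref{thm:stat} applies. From an empty start, the expected number of accepted calls is at least the expected number of departures, which is $\int_0^T\E|X(t)|\,\mathrm{d}t$. Theorem~\ref{thm:main} gives the second claim.
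\end{proof}

\subsection{Overloaded and critically loaded links}

Take two links of capacity $C$ and three classes, each with one route, load $C$ and $w_k=1$. Two classes use one link each, and the third uses both. Here $\Wopt=2C$. If all calls are offered to the network, then as $C\to\infty$ each link accepts a fraction $a$ with $a+a^2=1$ \cite{Kelly86}, and the revenue is asymptotically $(2a+a^2)C\approx1.62\,C$. Our algorithm earns at least $2C-24\sqrt C$. The third class withdraws almost completely, without knowing that its route is longer.

Next take $d$ separate links of integer capacity $C$, each serving one class with load $C$ and $w_k=1$. Then $\Wopt=\Lambda=dC$. Under any policy, the number of calls on a link is at most the minimum of $C$ and the number that an infinite link would hold. In steady state the latter is a Poisson variable $N$ with mean $C$. Since
\[
\E(N-C)^+=C\cdot\frac{C^Ce^{-C}}{C!}\ge\frac{\sqrt C}{e},
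\]
every policy falls short of $\Wopt$ by at least $\sqrt{d\Lambda}/e$ in the long run. The order of the gap to $\Wopt$ in Theorems~\ref{thm:stat} and~\ref{thm:main} is therefore best possible.

\section{Convergence proof}\label{sec:proof}

This section proves Theorem~\ref{thm:main}. In Section~\ref{sec:cond} we introduce an averaged process and deduce the theorem from three estimates. We prove those estimates in Section~\ref{sec:eval}.

\subsection{Conditions for convergence}\label{sec:cond}

\subsubsection{The averaged process}

For $x\in\Omega$ put $\xi_p=x_p+1$, $n_k=x(P_k)$ and $N_k=n_k+d_k=\xi(P_k)$. Let $c_k=\alpha_k\lambda_k$, and let $Q_k(N)$ be the probability that a Poisson variable with mean $c_k$ is at least $N$. Define
\[
h_k=1-\frac{Q_k(N_k+1)}{Q_k(N_k)},\qquad g_k=(1+\eps w_k)(1-h_k).
\]
Both are functions of $n_k$. For $p\in P_k$ we also write $h_p=h_k$ and $g_p=g_k$. Note that
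\begin{equation}\label{eq:g}
1-h_k\le g_k\le1+\eps-h_k .
\end{equation}
Let $\bmu$ be the law of the state under $\mu$, and let $\sigma_x$ be the conditional law of the parameters given $x$. The following facts do not need (A1)--(A3), and are proved in Appendix~\ref{app:facts}.

\begin{lemma}\label{lem:facts}
\begin{itemize}
\item[\textnormal{(i)}] $\bmu(x)\propto\prod_k(1+\eps w_k)^{n_k}Q_k(N_k)$. Thus $\bmu(x+e_p)=g_p\,\bmu(x)$ if $x+e_p\in\Omega$.
\item[\textnormal{(ii)}] $\rho_p\,\sigma_x(\mathrm{d}\rho)=g_p\xi_p\,\sigma_{x+e_p}(\mathrm{d}\rho)$, and $g_kN_k\le\lambda_k$.
\item[\textnormal{(iii)}] $(c_k-N_k)h_k\le1$, and $g_k\ge c_k/(c_k+N_k+1)$.
\item[\textnormal{(iv)}] If $n_k\ge1$, the value of $h_k/g_k$ at $n_k-1$ equals the value of $N_kh_k/\lambda_k$ at $n_k$.
\end{itemize}
\end{lemma}

Let $S=S(x)=\{p:x+e_p\notin\Omega\}$ be the set of blocked routes. Replacing each $\rho_p$ by its conditional mean $g_p\xi_p$ gives the generator
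\[
\gen\Psi(x)=\sum_{p\notin S}g_p\xi_p\bigl(\Psi(x+e_p)-\Psi(x)\bigr)+\sum_px_p\bigl(\Psi(x-e_p)-\Psi(x)\bigr),
\]
which is reversible for $\bmu$ by Lemma~\ref{lem:facts}(i). We use it only as a tool, and do not assume that the updates are fast. For a probability vector $\nu$ on $\Omega$, put $F=\sqrt{\nu/\bmu}$ and
\begin{equation}\label{eq:I}
I(\nu)=\sum_{v\in\Omega}\ \sum_{p:\,v_p\ge1}\bmu(v)\,v_p\,\bigl(F(v)-F(v-e_p)\bigr)^2 .
\end{equation}
This measures how far $\nu$ is from detailed balance. Our first estimate says that $I$ is small per route at most times.

\begin{lemma}\label{lem:diss}
If $\nu_t$ is the law of $X(t)$, then $\int_0^\infty I(\nu_t)\,\mathrm{d}t\le K(1+1/\kappa)\,dM^3$.
\end{lemma}

\subsubsection{Full links as prices}

We call both links and classes \emph{resources}. Resource $i$ has a set $P_i$ of $d_i$ routes and a capacity $c_i$. The resources of a route are its links and its class. Put $\ell=L+2$. A resource is \emph{wide} if
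\begin{equation}\label{eq:wide}
c_i\ge8\ell^2d_i/\eps ,
\end{equation}
and a route is wide if all its resources are. Other resources and routes are \emph{narrow}. Since $\sum_id_i\le(L+1)d$,
\begin{equation}\label{eq:narrow}
\sum_{i\text{ narrow}}c_i\le Kd/\eps .
\end{equation}

Let $P_j^*$ be the set of wide routes through link $j$. A pair of links $\{j,j'\}$ is \emph{crossing} if $P_j^*$ and $P_{j'}^*$ intersect but are not equal. Link $j$ is \emph{full} if $x(P_j)=c_j$. Define
\[
D(x)=\sum_{\substack{\{j,j'\}\text{ crossing}\\ j,\,j'\text{ full}}}x(P_j^*\cap P_{j'}^*).
\]
A single full link acts like a Lagrange multiplier in \eqref{eq:LP}. Two full links do not, because a route through both is blocked only once. The next lemma shows that $D$ accounts for this error.

\begin{lemma}\label{lem:drift}
There is a function $\Psi$ on $\Omega$, changing by at most $KM^2$ when one call is added, such that for all $x\in\Omega$,
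\[
\eps\bigl(\Wopt-W(x)\bigr)\le K\bigl(d+\eps^2\Lambda+\eps^2|x|\bigr)+D(x)-\gen\Psi(x).
\]
\end{lemma}

The last estimate shows that this error is of second order in $\eps$, whether or not the network is in equilibrium.

\begin{lemma}\label{lem:pairs}
For every probability vector $\nu$ on $\Omega$,
\[
\E_\nu D\le K\bigl(d+\eps^2\,\E_\nu|x|\bigr)+KM^5I(\nu).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The total jump rate of $\gen$ is at most $\Lambda+|x|\le2dM$. By reversibility,
\[
-\E_\nu\gen\Psi=\sum_{v,p}\bmu(v)v_p\bigl(F(v)^2-F(v-e_p)^2\bigr)\bigl(\Psi(v)-\Psi(v-e_p)\bigr).
\]
Factor the difference of squares and apply the Cauchy--Schwarz inequality. This gives
\[
|\E_\nu\gen\Psi|\le\sqrt{I(\nu)}\,\sqrt{KdM^5}\le d+KM^5I(\nu).
\]
Together with Lemmas~\ref{lem:drift} and~\ref{lem:pairs}, we obtain for every $\nu$
\begin{equation}\label{eq:static}
\Wopt-\E_\nu W\le K\bigl(d/\eps+\eps\Lambda+\eps\,\E_\nu|x|\bigr)+KM^5I(\nu)/\eps .
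\end{equation}
Calls are accepted at rate at most $\Lambda$, so $\E|X(t)|\le\Lambda+dMe^{-t}$. Apply \eqref{eq:static} to $\nu_t$, average over $[0,T]$, and use Lemma~\ref{lem:diss} and $1/\eps\le M$. This proves \eqref{eq:main}. The last claim of the theorem follows if $d\le\Lambda$. Otherwise it holds because $\Wopt\le\Lambda\le\sqrt{d\Lambda}$.
\end{proof}

\subsection{Evaluating the conditions}\label{sec:eval}

\subsubsection{Dissipation}

\begin{proof}[Proof of Lemma~\ref{lem:diss}]
Under (A3), $(X,R)$ is a jump process with bounded rates. Arrivals and departures are reversible for $\pi(\rho)$, and each update redraws some coordinates from their conditional law under $\mu$. The process is therefore reversible for $\mu$. Its Dirichlet form satisfies
\[
\mathcal{E}(f)\ge\E_\mu\sum_{p\notin S}\rho_p\bigl(f(x+e_p,\rho)-f(x,\rho)\bigr)^2+\kappa\sum_k\E_\mu\mathrm{Var}_k(f),
\]
where $\E_k$ and $\mathrm{Var}_k$ refer to redrawing the parameters of class $k$.

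Let $f_t\ge0$ be the square root of the density of $(X(t),R(t))$ with respect to $\mu$. The inequality $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$ shows that relative entropy with respect to $\mu$ decreases at rate at least $4\mathcal{E}(f_t)$. After the updates at time $0$ it equals $-\ln\bmu(X(0))$.

We have $x_p\le M$, $N_k\le M^2+M$ and $c_k\ge1/2$. Lemma~\ref{lem:facts}(iii) and \eqref{eq:g} then give $1/(4M^2)\le g_k\le2$. Any two states are joined by a path of at most $2dM$ steps, and $|\Omega|\le(M+1)^d$. Hence $-\ln\bmu(x)\le KdM^2$ for all $x$, and
\begin{equation}\label{eq:entropy}
\int_0^\infty\mathcal{E}(f_t)\,\mathrm{d}t\le KdM^2 .
\end{equation}

It remains to compare $I(\nu_t)$ with $\mathcal{E}(f_t)$. Drop the index $t$. Then $F(x)$ is the norm of $f(x,\cdot)$ in $L^2(\sigma_x)$. Let $f^{(k)}=(\E_kf^2)^{1/2}$, and take $p\in P_k\setminus S$. The laws $\sigma_x$ and $\sigma_{x+e_p}$ are products over the classes and differ only in class $k$. Since $f^{(k)}$ does not depend on the parameters of that class, $f^{(k)}(x,\cdot)$ has norm $F(x)$ under both laws. With norms taken in $L^2(\sigma_{x+e_p})$, it follows that
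\[
|F(x+e_p)-F(x)|\le\|f(x+e_p,\cdot)-f(x,\cdot)\|+\|f(x,\cdot)-f^{(k)}(x,\cdot)\| .
\]
Square this, multiply by $\bmu(x)g_p\xi_p$ and sum over $x$ and $p\notin S$. By Lemma~\ref{lem:facts}(ii),
\[
I(\nu)\le2\,\E_\mu\sum_{p\notin S}\rho_p\bigl(f(x+e_p,\rho)-f(x,\rho)\bigr)^2+2\sum_k\lambda_k\,\E_\mu\bigl(f-f^{(k)}\bigr)^2 .
\]
Because $f^{(k)}\ge\E_kf\ge0$, we have $\E_k(f-f^{(k)})^2=2(f^{(k)})^2-2f^{(k)}\E_kf\le2\,\mathrm{Var}_k(f)$. Thus $I(\nu)\le(2+4M/\kappa)\,\mathcal{E}(f)$, and \eqref{eq:entropy} completes the proof.
\end{proof}

\subsubsection{Drift}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Take an optimal solution of \eqref{eq:LP}. Multiply its entries in class $k$ by $\alpha_k$, and set its entries on narrow routes to zero. The resulting vector $y$ satisfies $y(P_i)\le c_i$ for every resource $i$. By \eqref{eq:narrow},
\begin{equation}\label{eq:y}
W(y)\ge\Wopt-\eps\Lambda-Kd/\eps .
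\end{equation}
We will control the three nonnegative quantities
\[
V=\sum_kh_kN_k+\sum_{p\in S}g_p\xi_p,\qquad H=\sum_{p\in S}h_p\xi_p,\qquad Y=\sum_{p\in S\text{ narrow}}x_p .
\]
By \eqref{eq:g}, $x(S)\le V$. By (A1), a route is blocked exactly when it uses a full link. Therefore
\begin{equation}\label{eq:yS}
y(S)\le\sum_{j\text{ full}}y(P_j)\le\sum_{j\text{ full}}x(P_j)\le L\,x(S)\le LV .
\end{equation}

\emph{Step 1: distance to $y$.} Let $\Psi_1(x)=\sum_p\sum_{a=1}^{x_p}(1-y_p/a)$. This is a discrete form of the relative entropy used to study multiplicative updates. We have
\[
\gen\Psi_1\le\sum_{p\notin S}g_p(\xi_p-y_p)-\sum_p(x_p-y_p)
=d+\sum_k\bigl(N_k-y(P_k)\bigr)(g_k-1)+\sum_{p\in S}g_p(y_p-\xi_p).
\]
Now $g_k-1=\eps w_k-(1+\eps w_k)h_k$, and $(y(P_k)-N_k)h_k\le1$ by Lemma~\ref{lem:facts}(iii). So the sum over $k$ is at most $\eps(W(x)-W(y))+3d$. By \eqref{eq:g}, $g_p(y_p-\xi_p)\le y_p-x_p+\eps y_p+h_p\xi_p$. With \eqref{eq:yS} this yields
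\begin{equation}\label{eq:d1}
\eps\bigl(W(y)-W(x)\bigr)\le4d+(y-x)(S)+\eps LV+H-\gen\Psi_1 .
\end{equation}

\emph{Step 2: the blocked routes.} Among the full links, keep one representative of each distinct set $P_j^*$. Let $m_p$ be the number of representatives on the wide route $p$, so that $p\in S$ if and only if $m_p\ge1$. Narrow routes have $y_p-x_p\le0$. Hence
\[
(y-x)(S)\le\sum_{j\text{ representative}}(y-x)(P_j^*)+\sum_{p\text{ wide}}(m_p-1)^+x_p .
\]
For a full link, $(y-x)(P_j^*)\le c_j-x(P_j^*)=x(P_j\setminus P_j^*)$. Moreover $(m_p-1)^+\le\binom{m_p}2$, and any two representatives on $p$ form a crossing pair. It follows that
\begin{equation}\label{eq:d2}
(y-x)(S)\le LY+D(x).
\end{equation}

\emph{Step 3: bounding $V$.} Let $\Psi_2(x)=|x|$. Then $\gen\Psi_2=\sum_k(g_kN_k-n_k)-\sum_{p\in S}g_p\xi_p$. By \eqref{eq:g}, $g_kN_k-n_k\le d_k+(\eps-h_k)N_k$. Thus
\begin{equation}\label{eq:d3}
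V\le2d+\eps|x|-\gen\Psi_2 .
\end{equation}

\emph{Step 4: bounding $H$.} Let $\Psi_3(x)=\sum_k\Phi_k(n_k)$, where $\Phi_k(n+1)-\Phi_k(n)$ is the value of $h_k/g_k$ at $n$. By Lemma~\ref{lem:facts}(iv),
\[
\gen\Psi_3=\sum_kh_kN_k\Bigl(1-\frac{n_k}{\lambda_k}\Bigr)-H .
\]
Terms with $n_k\ge\lambda_k$ are nonpositive. For the others we use Lemma~\ref{lem:facts}(iii) and $\lambda_k-c_k\le\eps\lambda_k$:
\[
h_kN_k\Bigl(1-\frac{n_k}{\lambda_k}\Bigr)\le d_k+\frac{n_k}{\lambda_k}\,h_k\bigl((c_k-N_k)+d_k+(\lambda_k-c_k)\bigr)\le3d_k+\eps h_kn_k .
\]
Therefore
\begin{equation}\label{eq:d4}
H\le3d+\eps V-\gen\Psi_3 .
\end{equation}

\emph{Step 5: bounding $Y$.} Let $\Psi_4(x)$ be the number of calls on narrow routes. We have $g_p\xi_p-x_p\le2+\eps x_p\mathbf{1}[g_p>1]$. A narrow link $j$ carries at most $c_j$ calls. A narrow class with $g_k>1$ has $n_k\le\lambda_k\le2c_k$, by Lemma~\ref{lem:facts}(ii). So \eqref{eq:narrow} gives $\gen\Psi_4\le Kd-\sum_{p\in S\text{ narrow}}g_p\xi_p$. Since $x_p\le(g_p+h_p)\xi_p$, we get
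\begin{equation}\label{eq:d5}
Y\le Kd+H-\gen\Psi_4 .
\end{equation}

Substitute \eqref{eq:d2}, \eqref{eq:d5}, \eqref{eq:d4} and \eqref{eq:d3} into \eqref{eq:d1}, in that order, and use \eqref{eq:y}. This gives the inequality of the lemma, with
\[
\Psi=\Psi_1+(2L+1)\eps\Psi_2+(L+1)\Psi_3+L\Psi_4 .
\]
Adding a call changes $\Psi_1$ by at most $M+1$, and $\Psi_2$ and $\Psi_4$ by at most $1$. It changes $\Psi_3$ by at most $M^2+M$, by Lemma~\ref{lem:facts}(iv) and $\lambda_k\ge1$.
\end{proof}

\subsubsection{Two full links}

Removing a call lowers $\bmu$ by a factor of at most $1+\eps$. We use this to connect each state in which a crossing pair is full to about $\eps^{-2}$ nearby states, none of which is much less likely.

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
Put $m=\lfloor1/\eps\rfloor$, so that $1/(2\eps)\le m\le M$. By \eqref{eq:wide}, every wide resource has $c_i\ge8\ell^2d_im$.

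Fix a crossing pair. Both links are wide. Name them so that there is a route $p\in P_j^*\setminus P_{j'}^*$, and fix such a route. Write $\omega(x)=x(P_j^*\cap P_{j'}^*)$. Let $G$ be the set of states in which $j$ and $j'$ are full.

\emph{Step 1: a random path.} Let $x\in G$, and call resource $i$ \emph{busy} if $x(P_i)\ge c_i/4$. Make the following independent choices.
\begin{itemize}
\item For each busy resource $i$ of $p$, pick one of its $x(P_i)$ calls uniformly. Let $q_i$ be the route of that call.
\item Pick a route $q'$ through $j'$ in the same way.
\item Pick $s$ and $t$ uniformly from $\{0,\dots,m-1\}$.
\end{itemize}
Remove $m$ calls from each $q_i$, then remove $t$ calls from $q'$, and then add $s$ calls to $p$. Do this one call at a time, in a fixed order. The path has fewer than $(\ell+1)m$ states and ends at
\begin{equation}\label{eq:end}
x'=x-m\sum_ie_{q_i}-te_{q'}+se_p .
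\end{equation}

At most $\ell$ routes are picked. Call the choice \emph{good} if each of them carries at least $\ell m$ calls. One pick fails this with probability at most $d_i\ell m/(c_i/4)\le1/(2\ell)$. So the choice is good with probability at least $1/2$.

A good path stays in $\Omega$. The removals are possible, and afterwards every busy link of $p$ has at least $m$ free units. Every other link $i$ of $p$ has at least $3c_i/4\ge m$ free units.

\emph{Step 2: weights.} Every state $v$ on a good path satisfies
\begin{equation}\label{eq:weight}
\bmu(v)\ge\tfrac12e^{-\ell}\,\bmu(x).
\end{equation}
To see this, use Lemma~\ref{lem:facts}(i) class by class. The classes that have fewer calls in $v$ than in $x$ contribute a factor of at least $(1+\eps)^{-\ell m}\ge e^{-\ell}$. Only the class $k$ of $p$ can have more calls, and only if it is not busy. In that case $N_k\le c_k/4+d_k+m\le c_k/2$ throughout, so $h_k\le2/c_k\le1/(2m)$ by Lemma~\ref{lem:facts}(iii). This class then contributes at least $(1-1/(2m))^m\ge1/2$.

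\emph{Step 3: counting starting states.} Call the set of busy resources of $p$, together with the picked routes, the \emph{pattern} of a choice. Let $v$ lie on a good path from $x$, and let $i$ be a resource from which a route $q$ is picked. Then $x_q\le v_q+\ell m$, $v(P_i)\le x(P_i)+m\le2x(P_i)$ and $c_i\le4x(P_i)$. So that pick had probability
\[
\frac{x_q}{x(P_i)}\le\frac{6\,(v_q+\ell m)}{v(P_i)+c_i}.
\]
The right-hand side does not involve $x$, and its sum over $q\in P_i$ is at most $6$. Hence the probability of the pattern is at most a quantity that depends only on the pattern and on $v$, and whose sum over all patterns is at most $7^\ell$. This has two consequences.
\begin{itemize}
\item[(a)] \emph{For each $v$, the probability of a good path that visits $v$, summed over $x\in G$, is at most $Km$.} Indeed, $x$ is determined by $v$, the pattern, the pair $(s,t)$ and the position of $v$ on the path.
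\item[(b)] \emph{For each $x'$, the probability of a good path that ends at $x'$, summed over $x\in G$, is at most $K/m^2$.} Here $x'$ and the pattern already determine $(s,t)$, and hence $x$. Link $j'$ is used by $q'$ and not by $p$, so \eqref{eq:end} and $x(P_{j'})=c_{j'}$ determine $t$. Link $j$ is used by $p$, so $x(P_j)=c_j$ then determines $s$.
\end{itemize}

\emph{Step 4: summation.} Let $\E_x$ denote expectation over the choice made at $x$. Since $\nu=\bmu F^2$,
\[
\sum_{x\in G}\nu(x)\omega(x)\le4\sum_{x\in G}\bmu(x)\omega(x)\,\E_x\Bigl[F(x')^2+\bigl(F(x)-F(x')\bigr)^2;\ \text{good}\Bigr].
\]
We have $\omega(x)\le\omega(x')+\ell m$. By \eqref{eq:weight} and (b), the term $F(x')^2$ contributes at most $Km^{-2}\,\E_\nu[\omega+m]$. A route lies in $P_j^*\cap P_{j'}^*$ for at most $L^2$ pairs. So there are at most $L^2d$ crossing pairs, and their functions $\omega$ add up to at most $L^2|x|$. Summed over all crossing pairs, this contribution is at most $K(d+\eps^2\,\E_\nu|x|)$.

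For the other term, use $\omega\le M$ and apply the Cauchy--Schwarz inequality along the path. By \eqref{eq:weight} and (a), it contributes at most
\[
KMm^2\sum_q\ \sum_{v:\,v_q\ge1}\bmu(v)\bigl(F(v)-F(v-e_q)\bigr)^2 ,
\]
where $q$ runs over the routes that use $j'$ or share a resource with $p$.

A given route $q$ appears in this way for at most $KM^2$ crossing pairs. If $q$ uses $j'$, there are at most $L$ choices for $j'$ and then at most $LM$ for $j$. If $q$ shares a resource with $p$, there are at most $(L+1)M$ choices for $p$, then $L$ for $j$ and $LM$ for $j'$. By \eqref{eq:I}, the total over all pairs is at most $KM^3m^2I(\nu)\le KM^5I(\nu)$.
\end{proof}

\section{Conclusions}

Route selection in a loss network can be optimized online, up to a square-root error, without separating the time scale of the algorithm from that of the network. The stationary law is explicit and is the same at every update frequency. In single-rate networks with routes of bounded length, a gap of that order is reached in a time governed by local quantities, and no mixing time enters the bound.

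The results have limits. The algorithm does not converge to an exact optimum, and the guarantee concerns a sum over the classes rather than each class separately. We expect the true convergence time to be much smaller than $M^9$. It also remains open whether Theorem~\ref{thm:main} extends to multi-rate networks and to routes of unbounded length, both of which Theorem~\ref{thm:stat} covers.

\appendix

\section{Remaining proofs}

\subsection{Proof of Theorem~\ref{thm:pf}}

Summing \eqref{eq:mu} over $x$ gives $e^{-u(\rho)}$, and the conditional law of $x$ given $\rho$ is $\pi(\rho)$. Between updates the parameters are constant and the network preserves $\pi(\rho)$, so it preserves $\mu$. Given $x$, the parameters of different classes are independent under $\mu$, with the densities \eqref{eq:update}. So each update preserves $\mu$ as well. Conditioning on the update epochs proves invariance.

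For convergence, let $T_0$ bound the intervals between updates, or put $T_0=1$ for Poisson clocks. In a time window of length $1+T_0$, consider the event that no call arrives, all calls end within the first time unit, and every class updates after that. Its probability is bounded below, uniformly in the state and parameters at the start of the window. On this event the window ends with an empty network and with parameters drawn from $\sigma_0$. The process can therefore be coupled with a stationary copy, with a fixed positive probability of success in each window. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:facts}}\label{app:facts}

Dirichlet's integral gives
\[
\int_{\rho(P_k)\le\lambda_k}\prod_{p\in P_k}\frac{\rho_p^{x_p}e^{-\alpha_k\rho_p}}{x_p!}\,\mathrm{d}\rho
=\int_0^{\lambda_k}\frac{s^{N_k-1}e^{-\alpha_ks}}{(N_k-1)!}\,\mathrm{d}s=\alpha_k^{-N_k}Q_k(N_k),
\]
which proves (i). Multiplying the first integrand by $\rho_p$ gives $\xi_p$ times the integrand for $x+e_p$. This proves the identity in (ii), where \eqref{eq:update} defines $\sigma_{x+e_p}$ even if $x+e_p\notin\Omega$. Integrating the identity and summing over $p\in P_k$ shows that $g_kN_k$ is the mean of $\rho(P_k)$ under $\sigma_x$. It is therefore at most $\lambda_k$.

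Let $r(N)$ be the Poisson probability of $N$ for mean $c_k$. Then $h_k=r(N_k)/Q_k(N_k)$ and $r(N-1)=Nr(N)/c_k$. The function $r$ is nondecreasing up to $\lfloor c_k\rfloor$, so $Q_k(N_k)\ge(c_k-N_k)r(N_k)$. Also
\[
g_k\ge1-h_k\ge\frac{r(N_k+1)}{r(N_k)+r(N_k+1)}=\frac{c_k}{c_k+N_k+1}.
\]
This proves (iii). Finally, the value of $h_k/g_k$ at $n_k-1$ is $\alpha_kr(N_k-1)/Q_k(N_k)=N_kh_k/\lambda_k$, which is (iv). \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:stat}}

Take an optimal solution of \eqref{eq:LP}, and scale down its entries in each class until $y(P_k)\le(c_k-d_k)^+$. Then $By\le c$ and $W(y)\ge\Wopt-\eps\Lambda-d$.

For $x\in\Omega$ let $x'=\lfloor(x+y)/2\rfloor$, rounded componentwise. Then $x'\in\Omega$, and each state is the image of at most $2^d$ states. Put $n_k'=x'(P_k)$. We have
\[
\tfrac12\bigl(y(P_k)-n_k\bigr)-d_k\le n_k'-n_k\le\tfrac12\bigl(y(P_k)-n_k\bigr).
\]

We claim that $Q_k(n_k'+d_k)\ge\frac12Q_k(n_k+d_k)$. This is clear if $n_k'\le n_k$. Otherwise $0<n_k'\le y(P_k)$, so the integer $N=n_k'+d_k$ is at most $c_k$. Then $Q_k(N)\ge1/2$, because a Poisson variable with integer mean $N$ has median $N$.

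Let $a_k=\ln(1+\eps w_k)\le\ln2$. By Lemma~\ref{lem:facts}(i),
\[
\bmu(x')\ge4^{-d}\,\bmu(x)\exp\Bigl(\tfrac12\sum_ka_k\bigl(y(P_k)-n_k\bigr)\Bigr).
\]
The left-hand side sums over $x$ to at most $2^d$. Jensen's inequality therefore gives
\[
\sum_ka_k\bigl(y(P_k)-\E_\mu n_k\bigr)\le2d\ln8\le5d .
\]
Since $\eps w_k-\eps^2\le a_k\le\eps w_k$, it follows that $\eps\,\E_\mu W\ge\eps W(y)-\eps^2\Lambda-5d$. Hence $\Wopt-\E_\mu W\le2\eps\Lambda+6d/\eps$. For $\eps=\eps^*$ and $d\le\Lambda$ this bound equals $8\sqrt{d\Lambda}$. For $d>\Lambda$ we use $\Wopt\le\Lambda\le\sqrt{d\Lambda}$. \hfill$\Box$

\end{document}
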